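\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\app}[1]{\refstepcounter{section}\section*{Appendix \thesection: #1}}

\title{Oracle Inequalities with an Optimal Remainder\\ for Change Point Detection and Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate a piecewise constant signal of length $N$, with $k$ change points and $r$ distinct levels, in Gaussian noise of variance $\sigma^2$. The oracle inequality of Mazhar, Rojas, Fischione and Hesamzadeh for this problem has a remainder of order at least $\sigma^2k\ln(eN/k)$, which is attainable without any clustering. We construct a polynomial time estimator whose oracle inequalities identify what clustering gains. When every segment has polylogarithmic energy, its risk is to first order at most $\sigma^2\{r+\sum_j\psi(J_j/\sigma)\}$. Here the $J_j$ are the jumps, $\psi\le 2$, and $\psi(J)\sim\sqrt{\pi/2}\,Je^{-J^2/8}$. This is the local minimax risk, constant included, as the segment lengths grow. Without any condition on the segments, we show that the oracle rate $\sigma^2r$ becomes attainable at the sharp level separation $\sigma\sqrt{2\ln(eN/r)}+\sigma\sqrt{2\ln(k/r)}$. The estimator knows none of $k$, $r$ and the separation. The first result extends to vector valued signals.
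\end{abstract}

\section{Introduction}

Ion channel currents, copy number profiles and regime driven prices all move between a few states and visit each of them many times. A method that only looks for change points estimates the level of a state afresh at every visit. A method that also clusters the segments can pool the visits. An oracle who knows the clusters estimates a signal with $r$ levels at quadratic risk $\sigma^2r$, however large the number $k$ of change points is. We ask how close to this oracle an estimator can come.

The joint problem was posed algorithmically by \citet{GM}. \citet{MRFH} treated it as model selection over all partitions of the sample. Their main theorem is an oracle inequality for a penalized least squares estimator, and their algorithm solves a relaxation of its criterion. The remainder in that inequality is at least of order $\sigma^2k\ln(eN/k)$. This is already the minimax rate for segmentation alone \citep{BM,Leb,GHZ}, and exponential weights attain it with leading constant one \citep{LB}. These bounds therefore show no benefit from recurring levels.

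Finer results exist for parts of the problem. The two-sided random walk that governs a single change point goes back to \citet{Hin}, and the efficiency of Bayes rules for discontinuous signals to \citet{IK}. \citet{VFLR} show that a change point of logarithmic energy can be located at the parametric rate. On the clustering side, \citet{KFW} recover the oracle estimator when groups of coefficients are well separated. For mixtures over a known finite alphabet, \citet{BeM} bound the minimax risk by a parametric term plus an exponential one, with different exponents in the upper and lower bounds. \citet{BNST} find the sharp separation thresholds for selecting the nonzero entries of a sparse vector, and \citet{KN} study the misclassification risk in slowly mixing Gaussian hidden Markov models. We know of no result that gives the exact quadratic risk, or the exact separation threshold, when the switching pattern is arbitrary and both the levels and their number are unknown.

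\textbf{Main contribution}: We give one polynomial time estimator that satisfies three oracle inequalities for every signal (Theorem~\ref{main}). In the first, a level costs $\sigma^2$ and a change point costs $\sigma^2\psi(J/\sigma)$, which is at most $2\sigma^2$ and is exponentially small for a large jump $J$. Logarithmic costs arise only when some segments have low energy. The second inequality has the optimal dependence on the separation of the levels, whatever the lengths of the segments. We prove matching lower bounds for both. The third is a standard consequence of \citet{LB}. We include it so that the same estimator also satisfies the bound of \citet{MRFH} for every signal.

\textbf{Structure of the paper}: Section~2 states the model and the inequality to be improved, and Section~3 fixes notation. The estimator is described in Section~4. Section~5 studies the Bayesian problem that defines $\psi$. The oracle inequalities are in Section~6 and the lower bounds in Section~7. All proofs are in the appendices.

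\section{Problem formulation}

We observe
\begin{equation}\label{model}
Y_i=f_i^*+\sigma\xi_i\in\R^p,\qquad i=1,\dots,N,
\end{equation}
where $N\ge2$, $\sigma$ is known and the $\xi_i$ are independent $\mathcal N(0,I_p)$. Nothing is assumed about $f^*$. We write $|\cdot|$ for the Euclidean norm on $\R^p$ and for cardinality, and $\|g\|_I^2=\sum_{i\in I}|g_i|^2$. The subscript is dropped when $I$ is the whole sample. The risk of $\hat f$ is $\E\|\hat f-f^*\|^2$.

\citet{MRFH} take $p=1$. A model $m$ is a partition of the sample with $d_m'+1$ clusters and $d_m''$ change points, and $P_m$ is the projection on the signals that are constant on its clusters. For $a>1$, their Theorem~6.1 bounds the risk of their estimator by
\begin{equation}\label{old}
\min_{m:\ 1\le d_m'\le N/e}\Big\{\frac a{a-1}\E\|P_mY-f^*\|^2+\frac{a^2\sigma^2}{a-1}\Big(7+3(d_m'+1)\ln\frac N{d_m'}+6\ln\frac1{p_m}\Big)\Big\},
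\end{equation}
where the prior satisfies $1/p_m\ge e^{d_m'+d_m''}\binom N{d_m''}$. Since $a^2/(a-1)\ge4$, the expression in braces is at least
\begin{equation}\label{oldlow}
\|f^*-P_mf^*\|^2+\sigma^2\big(76+24d_m''+24d_m''\ln(N/d_m'')\big).
\end{equation}
Our aim is to replace this remainder by one that cannot be improved.

\section{Preliminaries and notation}

We compare the estimator with an arbitrary signal $g\in(\R^p)^N$, for instance $g=P_mf^*$. The \emph{segments} of $g$ are its maximal intervals of constancy and its \emph{levels} are its distinct values. Let $r(g)$ be the number of levels and $k(g)$ the number of change points, that is, of indices $\tau$ with $g_\tau\ne g_{\tau+1}$. The corresponding \emph{jumps} $|g_{\tau+1}-g_\tau|$ are denoted $J_1,\dots,J_{k(g)}$.

For a level $a$, let $\Delta_a$ be its distance to the nearest other level, with $\Delta_a=\infty$ if there is none. Put $\Delta(g)=\min_a\Delta_a$. The \emph{energy} of a segment $I$ with level $a$ is $|I|\Delta_a^2/\sigma^2$, and $n_g(y)$ is the number of segments with energy at most $y$.

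Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. For $1\le k\le N$ and $y\ge0$ define
\begin{equation}\label{Psi}
\Psi_k(y)=kH^2\,\bar\Phi\Big(\frac H2-\frac LH\Big),\qquad L=\ln\frac{eN}k,\quad H=\max\{y,\sqrt{2L}\}.
\end{equation}
Thus $\Psi_k(y)=k\ln(eN/k)$ for $y\le\sqrt{2L}$, and $\Psi_k$ has a Gaussian tail beyond this point. It is a quadratic loss analogue of the Hamming risk in \citet{BNST}.

The letters $c,C$ denote positive absolute constants, and $c_\varepsilon,C_\varepsilon$ depend only on $\varepsilon$. They may change from line to line. We set $0\ln(N/0)=0$, and ties are broken by a fixed rule.

\medskip
\textbf{Example 1.} {\it Let $p=1$ and let $f^*$ alternate between $0$ and $J$ on $\sqrt N$ segments of equal length. At the true model, the bound \eqref{old} is of order $\sigma^2\sqrt N\ln N$ for every $J$. Our results give the locally minimax risk $(\psi(1)+o(1))\sigma^2\sqrt N$ when $J=\sigma$, and $(2+o(1))\sigma^2$ when $J=\sigma\sqrt{5\ln N}$.}

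\section{Dynamic programming and posterior averaging for change point detection and clustering}

The main part of the estimator segments the data, groups the segments, and then replaces each estimated change point by a local posterior average. Its only tuning parameter is an accuracy $\varepsilon\in(0,1/2]$. Throughout,
\[
v=(1+\varepsilon)\sigma^2,\qquad\gamma=\varepsilon^2,\qquad\alpha=\varepsilon/40,\qquad x^*=\lceil\ln(N/\varepsilon^3)\rceil.
\]

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item \emph{Copies.} Draw independent centered Gaussian arrays $G_1,G_2,G_3$ whose entries are independent with variances $2v/\varepsilon$, $v$, $2v/\varepsilon$. Let $\bar G$ be their average weighted by the inverse variances. Let $U,V,Z$ be $Y+G_l-\bar G$ for $l=1,2,3$.

\item \emph{Posterior candidates.} For $x=1,\dots,x^*$, put $\mu=1600(p+x)v/\varepsilon$, $K=2500$ and $\omega=5K\mu$, and build $\hat f_x$ as follows.
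\begin{enumerate}
\item Let $\hat u$ minimize $\|U-u\|^2+K\mu\,k(u)$ over all signals $u$. We call its segments \emph{blocks}, and write $\hat u_S$ for its value on the block $S$.
\item Visit the blocks by decreasing length. If $|S|\,|\hat u_S-\hat u_T|^2\le8\omega$ for some earlier \emph{leader} $T$, put $S$ in the group of one such $T$. Otherwise $S$ is the leader of a new group.
\item The \emph{core} of $S$ is $S$ without its first and last $\lfloor\gamma|S|\rfloor$ points. Let $\hat a_S$ be the average of $V$ over the cores of all blocks in the group of $S$.
\item If $S$ ends at $\hat\tau$ and $S'$ is the next block, their \emph{window} is $W=(\hat\tau-h,\hat\tau+h]$, where
\[
h=\Big\lfloor\min\big\{\gamma|S|,\ \gamma|S'|,\ 8\omega/|\hat u_S-\hat u_{S'}|^2\big\}\Big\rfloor.
\]
For integers $|t-\hat\tau|\le h$, let $g^t$ equal $\hat a_S$ up to $t$ and $\hat a_{S'}$ after $t$. On $W$, $\hat f_x$ is the average of the $g^t$ with weights proportional to $\exp(-\|V-g^t\|_W^2/(2v))$. Outside the windows, $\hat f_x=\hat a_S$ on $S$.
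\end{enumerate}

\item \emph{Threshold candidates} (only if $p=1$). Put $n_0=\lceil16/\alpha^2\rceil$ and $\delta_0=\max\{4\sqrt{\ln N},4/\alpha\}$. Consider all pairs $\delta=\delta_0(1+\alpha)^{-j}\ge4/\alpha$ and $\lambda=(1/2+l\alpha)\delta\le\delta$, with integers $j,l\ge0$. For $i>n_0$ let $b_i$ be the mean of $V_{i-n_0},\dots,V_{i-1}$. Call $b_i$ \emph{trusted} if the root mean square deviation of these observations from $b_i$ is at most $\alpha\delta$. Put $\tilde f_i=b_i$ if $i>n_0$, $b_i$ is trusted and $|V_i-b_i|\le\lambda$. Put $\tilde f_i=V_i$ otherwise. Round $\tilde f_i$ to the nearest multiple $q_i$ of $\alpha\delta$. The candidate $\hat f_{\delta,\lambda}$ averages $U$ over each level set of $q$.

\item \emph{Segmentation candidate.} Give a partition $m$ into $k+1$ intervals the weight
\[
w_m=\sum_{j=1}^{\lceil\log_2N\rceil}2^{-j}(2^j/N)^k(1+2^j/N)^{-(N-1)}.
\]
Let $\hat f_0$ be the average of the $P_mV$ with weights proportional to
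\[
w_m\exp\{-(\|V-P_mV\|^2+2vp(k+1))/(4v)\}.
\]

\item \emph{Mixing.} Put $\pi_{x^*}=1-\varepsilon^2$, $\pi_0=\varepsilon^2/2$, $\pi_x=\varepsilon^22^{x-x^*-2}$ for $1\le x<x^*$, and $\pi_{\delta,\lambda}=\varepsilon^2\alpha2^{-j-3}$. Return the average $\hat f$ of all the candidates $\hat f_\iota$, with weights proportional to $\pi_\iota\exp(-\varepsilon\|Z-\hat f_\iota\|^2/(8v))$.
\end{enumerate}

Several ingredients are classical. Step~1 is the sample cloning of \citet{Nem}, Step~2(b) is a weighted form of the leader algorithm \citep{Har}, and Steps~4 and~5 are exponential weights. The estimator is randomized. By Jensen's inequality, its conditional expectation given $Y$ satisfies the same risk bounds.

\begin{theorem}\label{time}
Algorithm 1 can be carried out in $C_\varepsilon\,pN^2\ln N$ operations, counting arithmetic operations, elementary functions and Gaussian draws at unit cost.
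\end{theorem}
\begin{proof}See Appendix B.\end{proof}

\section{The Bayesian cost of a change point}

Consider one change point between two known levels at distance $J>0$, in unit noise, with a flat prior on its position. Place the true position at $0$. Let $X$ be a two-sided standard Brownian motion, and for $t\in\Z$ put
\[
s_t=J^2|t|,\qquad X_t=X(J^2t),\qquad\Lambda_t=X_t-s_t/2.
\]
Then $\Lambda$ has the law of the log-likelihood ratio process, and the posterior is $\nu(t)\propto e^{\Lambda_t}$. Placing the change at $t$ produces the error $\phi_t=J(\one_{\{i>t\}}-\one_{\{i>0\}})_{i\in\Z}$, with $\|\phi_t\|^2=s_t$. For a probability $\nu'$ on $\Z$, put $\mathsf M(\nu')=\sum_t\nu'(t)\phi_t$. The risk of the posterior mean of the signal is
\begin{equation}\label{psi}
\psi(J)=\E\|\mathsf M(\nu)\|^2=2J^2\sum_{i\ge1}\E\,\nu([i,\infty))^2.
\end{equation}
Let $B_n(J)$ be the Bayes risk when the prior is instead uniform on $n$ consecutive positions.

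\begin{lemma}\label{psilem}
The function $\psi$ is continuous, $0<\psi\le2$, $\psi(0+)=2$, and $\psi(J)\sim\sqrt{\pi/2}\,Je^{-J^2/8}$ as $J\to\infty$. Moreover $B_n(J)\ge\{1-C(1+J^{-2})/n\}\psi(J)$.
\end{lemma}
\begin{proof}See Appendix C.\end{proof}

Charging each level once, and each change point its Bayesian cost, gives our benchmark at noise variance $v$:
\begin{equation}\label{bench}
\cR_v(g)=v\Big\{p\,r(g)+\sum_{j=1}^{k(g)}\psi(J_j/\sqrt v)\Big\}.
\end{equation}

\section{Oracle inequalities and upper bounds for the risk}

Segments of low energy may be impossible to detect or to classify. With $C_0=3\cdot10^{10}$, we measure their cost by
\[
\rho_\varepsilon(g)=\inf_{x\ge1}\Big\{(p+x)\,n_g\big(C_0\varepsilon^{-3}(p+x)\big)+Ne^{-x}\Big\}.
\]

\begin{theorem}[Oracle inequalities for $\hat f$]\label{main}
Let $\varepsilon\in(0,1/2]$ and $v=(1+\varepsilon)\sigma^2$. For all signals $f^*$ and $g$, the output of Algorithm 1 satisfies the following.
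\begin{enumerate}
\item[(a)] In every dimension $p$,
\[
\E\|\hat f-f^*\|^2\le(1+C\varepsilon)\,\cR_v(g)+C\varepsilon^{-1}\|f^*-g\|^2+C\varepsilon^{-5}\sigma^2\rho_\varepsilon(g).
\]
\item[(b)] If $p=1$, $\max\{1,k(g)\}\le k\le N$, and $0\le\Delta\le\Delta(g)$ is finite, then
\[
\E\|\hat f-f^*\|^2\le C_\varepsilon\Big\{\|f^*-g\|^2+\sigma^2r(g)+\sigma^2\Psi_k\big((1-\varepsilon)\Delta/\sigma\big)\Big\}.
\]
\item[(c)] In every dimension $p$, with $k=k(g)$,
\[
\E\|\hat f-f^*\|^2\le\|f^*-g\|^2+v\Big\{(p+12)(k+1)+4k\ln\frac Nk+\frac8\varepsilon\ln\frac2{\varepsilon^2}\Big\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix D.\end{proof}

Take $p=1$, $\varepsilon=1/2$ and $g=P_mf^*$. The right side of (c) is then at most
\[
\|f^*-P_mf^*\|^2+\sigma^2\big(70+20d_m''+6d_m''\ln(N/d_m'')\big),
\]
which is below \eqref{oldlow}. So this estimator satisfies the bound \eqref{old} for all $a>1$ at once. Parts (a) and (b) are the new ones. Their right sides can stay bounded while the number of change points tends to infinity.

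\begin{corollary}\label{cor}
Let $N\to\infty$ and $1/N\le\varepsilon=\varepsilon_N\to0$. Let $\mathcal G_N$ be the set of signals whose segments all have energy larger than $C_0\varepsilon^{-3}(p+7\ln N)$. The following hold uniformly over $f^*\in\mathcal G_N$, with $r=r(f^*)$ and $k=k(f^*)$.
\begin{itemize}
\item Adaptation without a logarithm: $\E\|\hat f-f^*\|^2\le(1+o(1))\sigma^2(pr+2k)$.
\item Efficiency: if $\varepsilon\ln N\to0$, or if the ratios $J_j/\sigma$ are uniformly bounded, then
\[
\E\|\hat f-f^*\|^2\le(1+o(1))\,\cR_{\sigma^2}(f^*).
\]
\item Oracle risk: if $k\to\infty$ and $\min_jJ_j^2\ge(8+\eta)\sigma^2\ln k$ for a fixed $\eta>0$, then $\E\|\hat f-f^*\|^2\le(1+o(1))\sigma^2pr$.
\end{itemize}
\end{corollary}
\begin{proof}See Appendix D.\end{proof}

For $p=1$ and a suitable $\varepsilon_N$, efficiency thus holds when the energies are of larger order than $\ln N$ if the jumps are bounded, and of larger order than $\ln^4N$ in general.

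\section{Lower bounds}

Infima in this section are over all estimators, randomized or not. For $\theta\in(0,1/4]$, let $\mathcal N_\theta(g)$ be the set of signals obtained from $g$ by two kinds of moves. Each change point may move by at most $\theta$ times the length of the shorter adjacent segment. Each level $a$ may move by at most $\theta\Delta_a$, simultaneously on all its segments.

\begin{theorem}[Local lower bound]\label{local}
Suppose that $r(g)\ge2$ and that every segment of $g$ has length at least $\theta^{-2}$ and energy at least $10p\theta^{-3}$. Then
\[
\inf_{\tilde f}\sup_{f^*\in\mathcal N_\theta(g)}\frac{\E\|\tilde f-f^*\|^2}{\cR_{\sigma^2}(f^*)}\ge1-C\theta.
\]
\end{theorem}
\begin{proof}See Appendix E.\end{proof}

Energies in $\mathcal N_\theta(g)$ are at least one eighth of those of $g$. Suppose that the energies of $g$ exceed eight times the threshold of Corollary~\ref{cor} and that its segment lengths tend to infinity. Letting $\theta\to0$ slowly shows that the efficiency bound is exact. It cannot be improved even by an estimator that is told the number of segments, the cluster of each one, and their approximate positions and levels.

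For the worst case, let $p=1$ and $\mathcal F(k,r,\Delta)=\{g:k(g)\le k,\ r(g)\le r,\ \Delta(g)\ge\Delta\}$.

\begin{theorem}[Minimax risk and separation threshold]\label{global}
For $2\le r\le k<N$ and $\Delta\ge0$, the minimax risk $R^*$ over $\mathcal F(k,r,\Delta)$ satisfies
\[
c\,\sigma^2\{r+\Psi_k(\Delta/\sigma)\}\le R^*\le C_\varepsilon\,\sigma^2\{r+\Psi_k((1-\varepsilon)\Delta/\sigma)\}.
\]
Suppose further that $N/r\to\infty$, fix $\eta\in(0,1)$, and put
\[
\Delta_*=\sigma\sqrt{2\ln(eN/r)}+\sigma\sqrt{2\ln(k/r)}.
\]
If $\Delta\ge(1+\eta)\Delta_*$, then Algorithm 1 with $\varepsilon=\eta/4$ has risk $O(\sigma^2r)$ on the class. If $\Delta\le(1-\eta)\Delta_*$, then $R^*/(\sigma^2r)\to\infty$.
\end{theorem}
\begin{proof}See Appendix E.\end{proof}

In particular, clustering does not change the minimax rate $\sigma^2k\ln(eN/k)$ as long as $\Delta^2\le2\sigma^2\ln(eN/k)$, even with only two levels. This explains why a remainder that depends on $d'_m$ and $d''_m$ alone cannot show a gain in rate.

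\section{Conclusions}

We have determined the price of not knowing the clusters: to first order around signals with long segments of high energy, and up to constants and a factor $1-\varepsilon$ on the separation in the worst case. Algorithm 1 attains both in polynomial time. Since it never sorts the levels, part (a) also covers the non-scalar case raised by \citet{MRFH}, for isotropic Gaussian noise.

Some questions remain open. The constant in front of $\|f^*-g\|^2$ is one only in part (c). We do not know the smallest energy at which $\cR_{\sigma^2}$ is attainable, in particular when $p$ is large. Finally, the numerical constants were chosen to shorten the proofs and are far too large for practice. We make no claim about performance at moderate sample sizes.

\begin{thebibliography}{99}\small
\bibitem[Behr and Munk(2017)]{BeM} M. Behr and A. Munk. Minimax estimation in linear models with unknown design over finite alphabets. arXiv:1711.04145, 2017.
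\bibitem[Birg\'e and Massart(2001)]{BM} L. Birg\'e and P. Massart. Gaussian model selection. \emph{J. Eur. Math. Soc.}, 3:203--268, 2001.
\bibitem[Butucea et~al.(2018)]{BNST} C. Butucea, M. Ndaoud, N. A. Stepanova, and A. B. Tsybakov. Variable selection with Hamming loss. \emph{Ann. Statist.}, 46:1837--1875, 2018.
\bibitem[Dalalyan and Tsybakov(2008)]{DT} A. Dalalyan and A. B. Tsybakov. Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. \emph{Mach. Learn.}, 72:39--61, 2008.
\bibitem[Gao et~al.(2020)]{GHZ} C. Gao, F. Han, and C.-H. Zhang. On estimation of isotonic piecewise constant signals. \emph{Ann. Statist.}, 48:629--654, 2020.
\bibitem[Gill and Levit(1995)]{GL} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.
\bibitem[Gionis and Mannila(2003)]{GM} A. Gionis and H. Mannila. Finding recurrent sources in sequences. In \emph{Proc. RECOMB}, 2003.
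\bibitem[Guo et~al.(2005)]{GSV} D. Guo, S. Shamai, and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 51:1261--1282, 2005.
\bibitem[Hartigan(1975)]{Har} J. A. Hartigan. \emph{Clustering Algorithms}. Wiley, 1975.
\bibitem[Hinkley(1970)]{Hin} D. V. Hinkley. Inference about the change-point in a sequence of random variables. \emph{Biometrika}, 57:1--17, 1970.
\bibitem[Ibragimov and Has'minskii(1981)]{IK} I. A. Ibragimov and R. Z. Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
\bibitem[Jackson et~al.(2005)]{Jac} B. Jackson, J. D. Scargle, et al. An algorithm for optimal partitioning of data on an interval. \emph{IEEE Signal Process. Lett.}, 12:105--108, 2005.
\bibitem[Kaddouri and Ndaoud(2026)]{KN} I. Kaddouri and M. Ndaoud. Sharp and adaptive cluster recovery in slowly mixing Gaussian hidden Markov models. arXiv:2610.09123, 2026.
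\bibitem[Ke et~al.(2015)]{KFW} Z. T. Ke, J. Fan, and Y. Wu. Homogeneity pursuit. \emph{J. Amer. Statist. Assoc.}, 110:175--194, 2015.
\bibitem[Lebarbier(2005)]{Leb} E. Lebarbier. Detecting multiple change-points in the mean of Gaussian process by model selection. \emph{Signal Process.}, 85:717--736, 2005.
\bibitem[Leung and Barron(2006)]{LB} G. Leung and A. R. Barron. Information theory and mixing least-squares regressions. \emph{IEEE Trans. Inform. Theory}, 52:3396--3410, 2006.
\bibitem[Mazhar et~al.(2019)]{MRFH} O. Mazhar, C. R. Rojas, C. Fischione, and M. R. Hesamzadeh. Bayesian model selection for change point detection and clustering. arXiv:1912.01308, 2019.
\bibitem[Nemirovski(2000)]{Nem} A. Nemirovski. Topics in non-parametric statistics. In \emph{Lecture Notes in Math.} 1738. Springer, 2000.
\bibitem[Verzelen et~al.(2023)]{VFLR} N. Verzelen, M. Fromont, M. Lerasle, and P. Reynaud-Bouret. Optimal change-point detection and localization. \emph{Ann. Statist.}, 51:1586--1610, 2023.
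\bibitem[Wang et~al.(2020)]{WYR} D. Wang, Y. Yu, and A. Rinaldo. Univariate mean change point detection: penalization, CUSUM and optimality. \emph{Electron. J. Stat.}, 14:1917--1961, 2020.
\end{thebibliography}

\appendix

\app{Gaussian tools}

The inverse variances in Step~1 sum to $\sigma^{-2}$. Hence the entries of $\bar G$ have variance $\sigma^2$, and $\bar G$ is independent of $(G_l-\bar G)_l$. It follows that $(U,V,Z)$ has the law of $(f^*+G_1,f^*+G_2,f^*+G_3)$.

In Appendices A and B and in the proof of Theorem~\ref{main} we rescale so that $v=1$. Then $U,V,Z$ are independent with noise variances $2/\varepsilon$, $1$, $2/\varepsilon$. We write $U=f^*+\zeta$ and, reusing the letter, $V=f^*+\xi$.

\begin{lemma}[\citealp{LB,DT}]\label{ew}
Let $\mathsf Y\sim\mathcal N(f,\varsigma^2I)$ and let finitely many positive weights $\pi_\iota$ have sum at most one. Suppose that the $\hat f_\iota$ are all deterministic, with $D_\iota=0$, or are all orthogonal projections of $\mathsf Y$ on fixed subspaces, of dimensions $D_\iota$. Their average with weights proportional to $\pi_\iota\exp\{-(\|\mathsf Y-\hat f_\iota\|^2+2\varsigma^2D_\iota)/(4\varsigma^2)\}$ has risk at most $\min_\iota\{\E\|\hat f_\iota-f\|^2+4\varsigma^2\ln(1/\pi_\iota)\}$.
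\end{lemma}

The weights of Step~5 sum to at most $(1-\varepsilon^2)+\varepsilon^2/2+\varepsilon^2/4+\varepsilon^2/4=1$. Conditioning on $(U,V)$ therefore gives, for every candidate,
\begin{equation}\label{mix}
\E\|\hat f-f^*\|^2\le\E\|\hat f_\iota-f^*\|^2+8\varepsilon^{-1}\ln(1/\pi_\iota).
\end{equation}
The next lemma lets us treat large fluctuations of the noise as a misspecification of the signal.

\begin{lemma}\label{haar}
Let $x\ge1$ and $\mu=1600(p+x)/\varepsilon$. We can write $\zeta=\zeta'+\zeta''$, with $(\zeta',\zeta'')$ independent of $V$, so that $|\sum_{i\in I}\zeta_i'|^2\le\mu|I|$ for every interval $I$, and $\E\|\zeta''\|^2\le8Ne^{-x}/\varepsilon$.
\end{lemma}
\begin{proof}
Extend $\zeta$ by independent noise to a dyadic length below $2N$, and expand it in the Haar basis. Define $\zeta'$ by projecting each coefficient on the ball of $\R^p$ with radius $(2/\varepsilon)^{1/2}(\sqrt p+\sqrt{2x})$.

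At most two wavelets of support length $2^j$ are not orthogonal to $\one_I$, and each inner product is at most $\min\{2^{j/2},|I|2^{-j/2}\}$ in absolute value. The constant function contributes at most $\sqrt{|I|}$. The absolute inner products thus sum to at most $15\sqrt{|I|}$. Since $(\sqrt p+\sqrt{2x})^2\le3(p+x)$, the first claim follows.

For $z\sim\mathcal N(0,I_p)$, Gaussian concentration gives $\Pr(|z|>\sqrt p+y)\le e^{-y^2/2}$. Hence $\E(|z|-\sqrt p-\sqrt{2x})_+^2\le\int_0^\infty2ye^{-x-y^2/2}dy=2e^{-x}$. Summing over the coefficients proves the second claim.
\end{proof}

\app{Blocks, groups and windows}

\begin{proof}[Proof of Theorem~\ref{time}]
Cumulative sums give the mean and the residual sum of squares of any interval in $O(p)$ operations. For each $x$, Step~2(a) costs $O(pN^2)$ by the recursion of \citet{Jac}. Step~2(b) costs $O(pN^2)$, as do the remaining parts of Step~2. There are at most $C_\varepsilon\ln N$ threshold candidates, each costing $C_\varepsilon N\ln N$.

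In Step~4, the contribution of each $j$ to the weight of a partition is a constant times a product over its intervals. A forward and a backward recursion give the total weight of the partitions containing each given interval in $O(pN^2)$ operations. The weighted interval means are then accumulated in another $O(pN^2)$ operations. Step~5 costs $O(pN)$ per candidate.
\end{proof}

The rest of this appendix is deterministic. Fix $g$ and $x$, and write
\[
U=g+\zeta'+\Theta,\qquad\Theta=f^*-g+\zeta''.
\]
Segments always refer to $g$, and blocks to $\hat u$. A segment $I$ with level $a$ is \emph{good} if
\begin{equation}\label{good}
\gamma|I|\Delta_a^2\ge1000\,\omega\qquad\text{and}\qquad\|\Theta\|_I^2\le\mu.
\end{equation}
Since $\sigma^2\ge2/3$, the first condition holds when the energy exceeds $C_0\varepsilon^{-3}(p+x)$. So at most $\cB/\mu$ segments are not good, where
\[
\cB=\mu\,n_g\big(C_0\varepsilon^{-3}(p+x)\big)+\|\Theta\|^2.
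\]
For a good segment $I$ with level $a$, let $i_I$ minimize $|\hat u_i-a|$ over $I$, and let $\hat I$ be the block containing $i_I$. Local comparisons of the kind used below are common in the analysis of penalized segmentation \citep{WYR,VFLR}.

\begin{lemma}\label{seg}
Let $c_I$ be the number of change points of $\hat u$ between two points of $I$.
\begin{enumerate}
\item[(i)] Every segment satisfies $\mu c_I+\|\hat u-g\|_I^2\le C(\mu+\|\Theta\|_I^2)$.
\item[(ii)] If $I$ is good with level $a$, then $c_I\le2$, $\|\hat u-g\|_I^2\le\omega$, and $|\hat u_{\hat I}-a|\le\sqrt{\omega/|I|}\le\Delta_a/60$.
\item[(iii)] Let $I,I'$ be consecutive good segments, separated by a change point $\tau$ with jump $J$. Then $\hat I,\hat I'$ are consecutive blocks, and the change point $\hat\tau$ between them satisfies $J^2|\hat\tau-\tau|\le2\omega$. If the first (last) segment is good, its block is the first (last) block.
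\end{enumerate}
\end{lemma}
\begin{proof}
If $u$ has at most $l$ constant pieces on $I$, Lemma~\ref{haar} and the Cauchy--Schwarz inequality give
\begin{equation}\label{cs}
|\langle\zeta'+\Theta,u\rangle_I|\le(\sqrt{l\mu}+\|\Theta\|_I)\|u\|_I.
\end{equation}
Replacing $\hat u$ by $g$ on $I$ removes $c_I$ change points and creates at most two. By optimality and \eqref{cs},
\begin{align*}
\|\hat u-g\|_I^2+K\mu c_I&\le2\langle\zeta'+\Theta,\hat u-g\rangle_I+2K\mu\\
&\le\tfrac12\|\hat u-g\|_I^2+4\mu(c_I+1)+4\|\Theta\|_I^2+2K\mu.
\end{align*}
This proves (i). For good $I$ it gives $\frac12\|\hat u-g\|_I^2+(K-4)\mu c_I\le(2K+8)\mu$. Together with \eqref{good} and $\gamma\le1/4$, this proves (ii).

For (iii), note that $J$ is at least $\Delta_a$ for each of the two adjacent levels $a$. By (ii), $\hat u_{\hat I}\ne\hat u_{\hat I'}$, so $\hat u$ has a change point between $i_I$ and $i_{I'}$. Let $u$ equal $\hat u_{\hat I}$ on $[i_I,\tau]$, $\hat u_{\hat I'}$ on $(\tau,i_{I'}]$, and $\hat u$ elsewhere. By the choice of $i_I$ and $i_{I'}$, we have $|u_i-g_i|\le|\hat u_i-g_i|$ for all $i$. On each of $I$ and $I'$, the difference $u-\hat u$ has at most three pieces and norm at most $2\sqrt\omega$. Hence
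\[
\|U-u\|^2-\|U-\hat u\|^2\le2|\langle\zeta'+\Theta,u-\hat u\rangle|\le8(\sqrt3+1)\sqrt{5K}\,\mu<K\mu.
\]
By optimality, $u$ cannot have fewer change points than $\hat u$. So $\hat u$ has exactly one change point $\hat\tau$ between $i_I$ and $i_{I'}$. Between $\tau$ and $\hat\tau$ we have $|\hat u_i-g_i|\ge59J/60$, and (ii) gives $J^2|\hat\tau-\tau|\le2\omega$. For the first or last segment, extend $\hat u_{\hat I}$ from $i_I$ to the corresponding end of the sample and make the same comparison.
\end{proof}

Call a segment \emph{$l$-good} if it is good and so are all segments at most $l$ positions away. A window is \emph{proper} if it lies between $\hat I$ and $\hat I'$ for consecutive $1$-good segments $I,I'$. For a block $S$ whose group has leader $T$, let $a_S$ be a level of $g$ nearest to $\hat u_T$, chosen once for each group. By construction, the windows are disjoint from each other and from the cores.

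\begin{lemma}\label{grp}
\begin{enumerate}
\item[(i)] There are at most $r(g)+C\cB/\mu$ groups.
\item[(ii)] Let $W$ be a proper window, with $I,I',\tau,\hat\tau,J$ as in Lemma~\ref{seg}. Then $W\subset I\cup I'$, the levels of $I,I'$ are $a_{\hat I},a_{\hat I'}$, and $\gamma J^2\min\{|\hat I|,|\hat I'|\}\ge1$. Every integer $t$ with $J^2|t-\tau|\le\omega$ satisfies $|t-\hat\tau|\le h$.
\item[(iii)] Let $\bar f$ equal $a_S$ on each block $S$ outside the windows. On the window between $S$ and $S'$, let each $\bar f_i$ be a convex combination of $a_S$ and $a_{S'}$. Then the squared norm of $\bar f-g$ outside the proper windows is at most $C\cB$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $I$ be $1$-good with level $a$. By Lemma~\ref{seg}(iii) and \eqref{good}, the ends of $\hat I$ are within $\gamma|I|/500$ of those of $I$. Hence $|\hat I|/|I|\in[0.99,1.01]$ and $|\hat I|\,|\hat u_{\hat I}-a|^2\le2\omega$. This has two consequences. First, two such blocks with the same level cannot both be leaders, because the later one passes the test of Step~2(b) against the earlier one. Second, the leader $T$ of the group of $\hat I$ satisfies $|\hat u_T-a|\le5\sqrt{\omega/|I|}<\Delta_a/2$, so $a_{\hat I}=a$.

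Let $\mathcal X$ be the set of blocks that are not of the form $\hat I$ with $I$ $2$-good. A $3$-good segment is covered by its own block and those of its neighbors, none of which is in $\mathcal X$. At most $7\cB/\mu$ segments are not $3$-good, and each segment $I$ meets $c_I+1$ blocks. Summing Lemma~\ref{seg}(i) over the segments that are not $3$-good gives
\begin{equation}\label{exc}
\sum_{S\in\mathcal X}\big(\omega+\|\hat u-g\|_S^2\big)\le C\cB.
\end{equation}
There are at most $r(g)+|\mathcal X|$ leaders, which proves (i).

For a proper window, $|\hat u_{\hat I}-\hat u_{\hat I'}|/J\in[29/30,31/30]$. The third term in the definition of $h$ thus lies in $[7\omega/J^2,9\omega/J^2]$, while the first two are at least $990\omega/J^2$. Since $J^2|\hat\tau-\tau|\le2\omega$, all the claims of (ii) follow.

For (iii), let $S\notin\mathcal X$. The windows at its ends are proper, and by (ii) each contains the points between $\tau$ and $\hat\tau$. So $\bar f=g$ on the rest of $S$. Now let $S\in\mathcal X$, with leader $T$. For every $i\in S$,
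\[
|a_S-\hat u_S|\le|g_i-\hat u_T|+|\hat u_T-\hat u_S|\le|g_i-\hat u_S|+2\sqrt{8\omega/|S|}.
\]
Therefore $|S|\,|a_S-\hat u_S|^2\le C(\omega+\|\hat u-g\|_S^2)$. A window that is not proper lies between two blocks $S,S'\in\mathcal X$. On it,
\[
|\bar f_i-\hat u_i|\le|a_S-\hat u_S|+|a_{S'}-\hat u_{S'}|+|\hat u_S-\hat u_{S'}|,
\]
with $h\le\min\{|S|,|S'|\}$ and $h|\hat u_S-\hat u_{S'}|^2\le8\omega$. Summing the squares and using \eqref{exc} proves (iii).
\end{proof}

\app{The posterior of a change point}

We use the notation of Section~5. Write $\nu'(s^l)=\sum_t\nu'(t)s_t^l$, and let $\nu_T$ be $\nu$ conditioned on a set $T$. Put $R=1+\sup_y(|X(y)|-|y|/8)$. The law of the maximum of a Brownian motion with drift gives $\Pr(R>1+y)\le4e^{-y/4}$.

We first record a tail bound. Suppose that $\nu'\propto e^{\ell_t}$ on a set containing $\{t:s_t\le1\}$, and that $|\ell_t+s_t/2|\le M+s_t/4$ with $M\ge1$. The normalizing sum is at least $e^{-M-3/4}\max\{1,J^{-2}\}$. The sum over $s_t>y$ is at most $2(1+4J^{-2})e^{M-y/4}$. Therefore
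\begin{equation}\label{tail}
\nu'\{t:s_t>y\}\le22e^{2M-y/4},\qquad\|\mathsf M(\nu')\|^2\le\nu'(s)\le CM,\qquad\nu'(s^2)\le CM^2.
\end{equation}
For $\ell=\Lambda$ we may take $M=R$.

\begin{lemma}\label{stab}
Let $T\subset\Z$ be a finite interval containing $\{t:s_t\le y\}$, where $y\ge1$.
\begin{enumerate}
\item[(i)] $\E\|\mathsf M(\nu)-\mathsf M(\nu_T)\|^2\le Ce^{-y/64}$.
\item[(ii)] Let $\tilde\nu\propto e^{\Lambda_t+P_t}$ on $T$, where $|P_t|\le\kappa|X_t|+4\kappa s_t+2\beta\sqrt{s_t}$ for constants $0\le\kappa\le1/100$ and $\beta\ge0$. Then $\E\|\mathsf M(\tilde\nu)-\mathsf M(\nu_T)\|^2\le C(\kappa^2+\beta^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The difference equals $\sum_{t\notin T}\nu(t)(\phi_t-\mathsf M(\nu_T))$. By Cauchy--Schwarz and \eqref{tail}, its squared norm is at most $CR\,\nu(T^c)$. Moreover $\nu(T^c)\le\nu(T^c)^{1/16}\le2e^{R/8-y/64}$, and $Re^{R/8}$ is integrable.

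(ii) For $u\in[0,1]$ let $\nu^u\propto e^{\Lambda_t+uP_t}$ on $T$. Since $|X_t|\le R+s_t/8$ and $2\beta\sqrt{s_t}\le16\beta^2+s_t/16$, the bounds \eqref{tail} apply to $\nu^u$ with $M=2R+16\beta^2$. This settles the case $\beta\ge1$. If $\beta<1$, then $|P_t|\le5(\kappa+\beta)(R+s_t)$, and
\[
\Big\|\frac d{du}\mathsf M(\nu^u)\Big\|^2=\|\mathrm{Cov}_{\nu^u}(\phi,P)\|^2\le\nu^u(s)\,\nu^u(P^2)\le C(\kappa+\beta)^2R^3.
\]
Integrate over $u$ and take expectations.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{psilem}]
Positivity is clear. For every $T\ni0$ we have $\nu_T(t)\le\min\{1,e^{\Lambda_t}\}\le e^{\Lambda_t/2}$, and $\E e^{\Lambda_t/2}=e^{-s_t/8}$. Put $F_i=\nu([i,\infty))$.

\emph{Continuity and small jumps.} We have
\[
\|\mathsf M(\nu)\|^2=\sum_{t,t'}\nu(t)\nu(t')\min\{s_t,s_{t'}\}\one_{\{tt'>0\}}.
\]
This is a ratio of Riemann sums, with mesh $J^2$, of continuous and exponentially decaying functions built from $e^{X(y)-|y|/2}$. Almost surely it is continuous in $J$ and converges as $J\to0$. It is dominated by $CR$, so $\psi$ is continuous and $\psi(0+)$ exists.

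We identify the limit by a form of the I-MMSE relation of \citet{GSV}. Let $\mathcal H(J)=\E\ln\sum_te^{\Lambda_t}$. Represent $\Lambda_t=\sum_{i=1}^t(J\xi_i-J^2/2)$ for $t>0$, with standard normal $\xi_i$, and likewise for $t<0$. We may differentiate under the expectation, because $\E[\nu(t)|\partial_J\Lambda_t|]\le e^{-s_t/8}(\sqrt{|t|}+J|t|)$. Since $\partial F_i/\partial\xi_i=JF_i(1-F_i)$, Gaussian integration by parts gives
\[
\mathcal H'(J)=2\sum_{i\ge1}\E[F_i(\xi_i-J)]=-2J\sum_{i\ge1}\E F_i^2=-\psi(J)/J.
\]
On the other hand, $|\Lambda_t+s_t/2|\le R+s_t/8$ gives $\mathcal H(J)=2\ln(1/J)+O(1)$ for $J\le1$. Hence $\psi(0+)=2$.

\emph{Large jumps.} As $J\to\infty$, $\sum_{i\ge2}\E F_i^2\le\sum_{t\ge2}te^{-s_t/8}=O(e^{-J^2/4})$. Next, $F_1=Qe^{\Lambda_1}/(1+Qe^{\Lambda_1})$, where $Q=\sum_{t\ge1}e^{\Lambda_t-\Lambda_1}/\sum_{t\le0}e^{\Lambda_t}$ is independent of $\Lambda_1$. Thus
\[
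\E F_1^2=\frac{e^{-J^2/8}}{J\sqrt{2\pi}}\ \E\int_\R\Big(\frac{Qe^y}{1+Qe^y}\Big)^2e^{-y/2}e^{-y^2/(2J^2)}\,dy.
\]
Without its last factor the integral equals $\frac\pi2\sqrt Q$, and $\E\sqrt Q\le\sum_{t\ge0}e^{-s_t/8}\to1$. Also $Q\to1$ in probability. By Fatou's lemma the expected integral therefore tends to $\pi/2$. Inserting this in \eqref{psi} gives the stated equivalent.

\emph{Finite priors.} A draw from the posterior has twice the Bayes risk of the posterior mean. Summing over the $n$ intervals $T\ni0$ of cardinality $n$,
\begin{equation}\label{Bn}
B_n(J)=\frac1n\sum_T\E\|\mathsf M(\nu_T)\|^2=\frac1{2n}\sum_T\E\nu_T(s).
\end{equation}
Both integrands are dominated by $\sum_ts_te^{\Lambda_t/2}$. Letting $n\to\infty$ gives $B_n(J)\to\psi(J)=\frac12\E\nu(s)$.

Now take a prior uniform on $nl$ positions, and reveal the position modulo $l$. The sums over the resulting runs of $l$ observations are sufficient, and they form the problem with $n$ positions and jump $J\sqrt l$. Hence $B_n(J\sqrt l)\le B_{nl}(J)$. It follows that $\psi(J)\le\psi(J/\sqrt l)$ for every integer $l\ge1$, and so $\psi\le\psi(0+)=2$.

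Finally, $\nu_T\ge\nu$ on $T$, and $(n-|t|)_+$ of the intervals in \eqref{Bn} contain $t$. Thus $B_n(J)\ge\psi(J)-\E\nu(s^2)/(2nJ^2)$. For $J\le1$ we have $\E\nu(s^2)\le C\le C\psi(J)$. For $J\ge1$,
\[
J^{-2}\E\nu(s^2)\le\E\nu(s)+\sum_{|t|\ge2}t^2J^2e^{-s_t/8}\le C\psi(J).
\]
This proves the last assertion.
\end{proof}

\app{Oracle inequalities and upper bounds for the risk}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Fix an integer $1\le x\le x^*$ and use the notation of Appendix B. Write $r=r(g)$, $\cR=\cR_1(g)$ and
\[
\mathcal T=\|f^*-g\|^2+\E\cB+Ne^{-x}.
\]
Let $\mathcal U$ be the $\sigma$-field generated by $(\zeta',\zeta'')$. The blocks, groups, cores and proper windows are $\mathcal U$-measurable, and $\xi$ is independent of $\mathcal U$.

\emph{The levels.} Put $\eta_S=\hat a_S-a_S=\bar\eta_S+z_S$, where $\bar\eta_S$ and $z_S$ are the averages of $f^*-a_S$ and of $\xi$ over the cores of the group of $S$. We regard $\eta,\bar\eta,z$ as signals that are constant on each group. Let $\bar f$ be obtained from $\hat f_x$ by replacing every $\hat a_S$ by $a_S$ while keeping the posterior weights. Lemma~\ref{grp}(iii) applies to $\bar f$.

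The cores fill a fraction at least $1-2\gamma\ge1/2$ of each group, and $\bar f=a_S$ on the core of $S$. By Jensen's inequality, $\|\bar\eta\|^2$ is at most twice the squared norm of $f^*-\bar f$ on the cores. Given $\mathcal U$, each group contributes at most $p/(1-2\gamma)$ to the expectation of $\|z\|^2$. Since $p\le\mu$, Lemma~\ref{grp} gives
\begin{equation}\label{lev}
\E\|\bar\eta\|^2\le C\mathcal T,\qquad\E\|z\|^2\le(1+4\gamma)pr+C\mathcal T.
\end{equation}
For the window $W$ between $S$ and $S'$, put $Q_W=\gamma(|S||\eta_S|^2+|S'||\eta_{S'}|^2)$. Then $\sum_WQ_W\le2\gamma\|\eta\|^2$. The signal $\hat f_x-\bar f-\eta$ vanishes outside the windows, and its entries on $W$ have norm at most $|\eta_S-\eta_{S'}|$. Hence
\begin{equation}\label{spill}
\|\hat f_x-\bar f-\eta\|^2\le4\sum_WQ_W\le8\gamma\|\eta\|^2.
\end{equation}

\emph{A proper window.} Condition on $\mathcal U$ and on the values of $\xi$ on the cores. Then the $\hat a_S$ are fixed, while $\xi$ remains standard Gaussian on the windows. Let $W$ be a proper window between $S$ and $S'$, and shift indices so that its true change point is $0$. Put
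\[
J=|a_S-a_{S'}|,\qquad\hat J=|\hat a_S-\hat a_{S'}|,\qquad\kappa=(|\eta_S|+|\eta_{S'}|)/J,\qquad\beta=\|f^*-g\|_W,
\]
and choose a unit vector $\mathbf n$ with $\hat a_S-\hat a_{S'}=\hat J\mathbf n$. By Lemma~\ref{grp}(ii), the set $T$ of candidate positions contains $\{t:s_t\le\omega\}$. Define $X_t=J\sum_{0<i\le t}\langle\mathbf n,\xi_i\rangle$ for $t\ge0$, and $X_t=-J\sum_{t<i\le0}\langle\mathbf n,\xi_i\rangle$ for $t<0$. On $T$ this process has the law of Section~5, whatever $\mathbf n$ is.

For $t>0$, the log-weight of $t$ relative to $0$ in Step~2(d) is
\[
\sum_{0<i\le t}\Big\langle\hat a_S-\hat a_{S'},V_i-\frac{\hat a_S+\hat a_{S'}}2\Big\rangle=\frac{\hat J}JX_t-\frac{\hat J^2t}2+\hat J\sum_{0<i\le t}\langle\mathbf n,f_i^*-g_i-\eta_{S'}\rangle.
\]
The case $t<0$ is symmetric. Since $|\hat J-J|\le\kappa J$, for $\kappa\le1$ this differs from $\Lambda_t$ by at most $\kappa|X_t|+4\kappa s_t+2\beta\sqrt{s_t}$.

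Let $\tilde\nu$ denote the normalized weights of the algorithm. On $W$ we have $\bar f-g=\mathsf M(\tilde\nu)(a_{S'}-a_S)/J$. Define the ideal error $A$ as $\mathsf M(\nu_T)(a_{S'}-a_S)/J$ on each proper window, and as $0$ elsewhere.

If $\kappa\le1/100$, Lemma~\ref{stab}(ii) bounds the conditional expectation of $\|\bar f-g-A\|_W^2$ by $C(\kappa^2+\beta^2)$, and $\kappa^2\le2Q_W$ by Lemma~\ref{grp}(ii). If $\kappa>1/100$, we use $\|\bar f-g-A\|_W^2\le2hJ^2\le CQ_W$. Sum over the proper windows, and use Lemma~\ref{grp}(iii) outside them. This gives
\begin{equation}\label{win}
\E\|\bar f-g-A\|^2\le C(\gamma\E\|\eta\|^2+\mathcal T).
\end{equation}

\emph{Adding the two costs.} The conditional law of $A$ does not depend on the noise on the cores, and $\E[z\mid\mathcal U]=0$. Hence $\E\langle A,z\rangle=0$. Distinct proper windows correspond to distinct change points of $g$. Since $\omega\ge64x$, Lemma~\ref{stab}(i) gives $\E\|A\|^2\le\sum_j(\psi(J_j)^{1/2}+Ce^{-x/2})^2$. With \eqref{lev} and Minkowski's inequality,
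\[
(\E\|A+z\|^2)^{1/2}\le(1+2\gamma)\cR^{1/2}+C\mathcal T^{1/2}.
\]
Now decompose
\[
\hat f_x-f^*=(A+z)+\big[(\hat f_x-\bar f-\eta)+(\bar f-g-A)+\bar\eta+(g-f^*)\big].
\]
By \eqref{lev}--\eqref{win}, the bracket has expected squared norm at most $C(\gamma pr+\mathcal T)$. As $\gamma=\varepsilon^2$, we obtain $(\E\|\hat f_x-f^*\|^2)^{1/2}\le(1+C\varepsilon)\cR^{1/2}+C\mathcal T^{1/2}$. Square this and bound $\E\cB$ by Lemma~\ref{haar}:
\begin{equation}\label{fx}
\begin{split}
\E\|\hat f_x-f^*\|^2\le{}&(1+C\varepsilon)\cR+C\varepsilon^{-1}\|f^*-g\|^2\\
&+C\varepsilon^{-2}\big\{(p+x)\,n_g(C_0\varepsilon^{-3}(p+x))+Ne^{-x}\big\}.
\end{split}
\end{equation}

\emph{The choice of $x$.} Rounding $x$ down multiplies the expression that defines $\rho_\varepsilon$ by at most $e$, so it suffices to treat integers $x\ge1$. If $x<x^*$, the mixing cost in \eqref{mix} is at most $C\varepsilon^{-2}(x^*-x)\le C\varepsilon^{-2}e^{x^*-x}\le C\varepsilon^{-5}Ne^{-x}$. If $x\ge x^*$, we use the candidate $x^*$. Its mixing cost and the term $C\varepsilon^{-2}Ne^{-x^*}$ are both at most $C\varepsilon\le C\varepsilon\cR$, and the first term in the braces of \eqref{fx} is nondecreasing in $x$. This proves (a).
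\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(c)]
Let $m$ be the partition into the segments of $g$, and let $j\ge1$ be minimal with $2^j\ge k$. Then $2^j\le2(k+1)$, and
\[
\ln(1/w_m)\le j\ln2+k\ln(N/2^j)+2^j\le k\ln(N/k)+3(k+1).
\]
The $w_m$ sum to at most one by the binomial theorem. Also $\E\|P_mV-f^*\|^2\le\|f^*-g\|^2+p(k+1)$. Apply Lemma~\ref{ew} to $\hat f_0$, and then \eqref{mix}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
We first show that a candidate with $\delta\le\Delta$ and $\lambda\le(1-3\alpha)\delta$ satisfies
\begin{equation}\label{thr}
\E\|\hat f_{\delta,\lambda}-f^*\|^2\le C_\varepsilon\Big\{\|f^*-g\|^2+r(g)+\delta^2Ne^{-(\lambda-2\alpha\delta)^2/2}+\delta^2ke^{-(\delta-\lambda-3\alpha\delta)^2/2}\Big\}.
\end{equation}
Call $i$ \emph{wrong} if $|\tilde f_i-g_i|\ge(1-\alpha)\delta/2$. Let $\bar g_i$ be a level of $g$ nearest to $q_i$, chosen as a function of $q_i$. If $i$ is not wrong, then $|q_i-g_i|<\delta/2$ and $\bar g_i=g_i$. In all cases $|\bar g_i-g_i|\le2|q_i-g_i|\le C(\delta+|V_i-g_i|)$. The number of level sets of $q$ is at most $(1+1/\alpha)r(g)$ plus the number of wrong indices.

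Given $V$, the candidate is the projection of $U$ on a subspace that contains $\bar g$. Its conditional risk is at most $\|f^*-\bar g\|^2$ plus $2/\varepsilon$ times the number of level sets. Its risk is therefore at most
\begin{equation}\label{wrong}
2\|f^*-g\|^2+C_\varepsilon r(g)+C_\varepsilon\sum_i\E\big[(\delta^2+|V_i-g_i|^2)\one_{\{i\text{ wrong}\}}\big].
\end{equation}
Call $i$ \emph{clean} if $|f_j^*-g_j|\le\alpha\delta/2$ for all indices $j\in[i-n_0,i]$. At most $C_\varepsilon\|f^*-g\|^2/\delta^2$ indices are not clean, and they contribute at most $C_\varepsilon\|f^*-g\|^2$ to the sum.

For clean $i>n_0$, let $\Omega_i$ be the event that $\xi_{i-n_0},\dots,\xi_{i-1}$ have root mean square at most $\alpha\delta/2$. It is independent of $\xi_i$. Since $\alpha\delta\ge4$, Gaussian concentration gives $\Pr(\Omega_i^c)\le e^{-n_0\alpha^2\delta^2/32}\le e^{-\delta^2/2}$. On $\Omega_i$, the root mean square of $V-g$ over these $n_0$ points is at most $\alpha\delta$. So a trusted $b_i$ lies within $2\alpha\delta$ of some level of $g$. On $\Omega_i$ we distinguish two cases.
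\begin{itemize}
\item Suppose that $g$ is constant on $[i-n_0,i]$. Then $b_i$ is trusted and $|b_i-g_i|\le\alpha\delta$. So $i$ can be wrong only if $|V_i-b_i|>\lambda$, which forces $|\xi_i|\ge\lambda-2\alpha\delta$.
\item Otherwise, suppose that $i$ is wrong. If $\tilde f_i=V_i$, then $|\xi_i|\ge\delta/2-\alpha\delta$. If $\tilde f_i=b_i$, then $b_i$ is within $2\alpha\delta$ of a level other than $g_i$, and $|V_i-b_i|\le\lambda$. Either way $|\xi_i|\ge\delta-\lambda-3\alpha\delta$.
\end{itemize}
The last conclusion also holds for clean wrong indices $i\le n_0$. At most $n_0(k+1)$ indices satisfy $i\le n_0$ or fall in the second case. Since $\E[(\delta^2+\xi_i^2)\one_{\{|\xi_i|\ge y\}}]\le C\delta^2e^{-y^2/2}$ for $0\le y\le\delta$, \eqref{wrong} yields \eqref{thr}.

It remains to choose a candidate. Put $H=(1-\varepsilon)\Delta/\sigma$ and $L=\ln(eN/k)$. Since $\sigma^{-2}=1+\varepsilon$ in our units, $\Delta\ge(1+20\alpha)H$.

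If $H\le\max\{\sqrt{2L},4/\alpha\}$, then $\Psi_k(H)\ge c_\varepsilon kL$, and (b) follows from (c).

If $\Delta\ge\delta_0$, take $\delta=\delta_0$ and $\lambda=\delta/2$. As $N\le e^{\delta^2/16}$, the last two terms of \eqref{thr} sum to at most $2N\delta^2e^{-\delta^2/10}\le C$. The mixing cost is at most $C_\varepsilon$, and (b) follows.

In the remaining case, let $\delta=\delta_0(1+\alpha)^{-j}$ be the largest such number not exceeding $\Delta$. Then $H\le(1-15\alpha)\delta$, so $\delta>4/\alpha$ belongs to the grid. Put $y=H/2-L/H\in[0,H/2]$. The number $\delta-y-4\alpha\delta$ lies in $[\delta/2,\delta]$, and we let $\lambda$ be the largest grid threshold not exceeding it. Then
\[
\delta-\lambda-3\alpha\delta\ge y+\alpha\delta,\qquad\lambda-2\alpha\delta\ge H-y+\alpha\delta.
\]
Since $(H-y)^2=y^2+2L$, we have $Ne^{-(H-y)^2/2}\le ke^{-y^2/2}$. The last two terms of \eqref{thr} thus sum to at most $2\delta^2e^{-\alpha^2\delta^2/2}ke^{-y^2/2}\le C_\varepsilon ke^{-y^2/2}$.

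The mixing cost is at most $C_\varepsilon(1+j)$. If $\delta^2\ge\ln N$, then $j\le C_\varepsilon$. Otherwise $j\le C_\varepsilon\sqrt N\le C_\varepsilon Ne^{-(H-y)^2/2}$. Finally, $\bar\Phi(y)\ge ce^{-y^2/2}/(1+y)$ gives $ke^{-y^2/2}\le C\Psi_k(H)$. This proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $g=f^*$ and $x=7\ln N$ in (a). Then $\varepsilon^{-5}\rho_\varepsilon(f^*)\le1/N$, so the risk is at most $(1+o(1))\cR_v(f^*)$. The first claim follows from $\psi\le2$. For the third, $\psi(J/\sqrt{1+\varepsilon})=O(e^{-J^2/(8+\eta/2)})$ uniformly in $J$ and in small $\varepsilon$, so the sum in \eqref{bench} tends to zero.

For the second claim, Lemma~\ref{psilem} shows that $\psi(J)e^{J^2/8}/(1+J)$ extends to a positive continuous function on $[0,\infty]$. Hence $\psi(J/\sqrt{1+\varepsilon})/\psi(J)\to1$ uniformly over any range on which $\varepsilon J^2\to0$ uniformly. This covers bounded jumps. If $\varepsilon\ln N\to0$, it covers all jumps with $J_j^2/\sigma^2\le16\ln N+\varepsilon^{-1/2}$. Each larger jump contributes at most $Ce^{-J_j^2/(16\sigma^2)}$ to the sum in \eqref{bench}, and these contributions total $o(1)$.
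\end{proof}

\app{Lower bounds}

Here we rescale so that $\sigma=1$. We use the van Trees inequality \citep{GL} in the following form. Suppose that a real mean has a prior density that is a translate of $\ell^{-1}\cos^2(\pi y/(2\ell))\one_{\{|y|\le\ell\}}$, and that it is observed $n$ times in unit Gaussian noise. Then every estimator has Bayes quadratic risk at least $1/(n+\pi^2/\ell^2)$. We also use that revealing information cannot increase a Bayes risk.

\begin{proof}[Proof of Theorem~\ref{local}]
Let $\ell_j$ be the length of the shorter segment adjacent to the change point $\tau_j$, and put $h_j=\lfloor\theta\ell_j\rfloor$. Draw the $j$th change point uniformly among the integers within $h_j$ of $\tau_j$. Perturb each coordinate of each level $a$ by the density above with $\ell=\theta\Delta_a/\sqrt p$. All draws are independent. This prior is supported on $\mathcal N_\theta(g)$, and its jumps satisfy $J_j'\ge J_j/2$. The intervals $W_j=(\tau_j-h_j,\tau_j+h_j]$ are disjoint. We bound the loss on them and off them separately.

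For the loss on $W_j$, reveal the levels and the other change points. The Bayes risk becomes $B_{2h_j+1}(J_j')$, because the noise orthogonal to the jump is irrelevant. Since $2h_j+1\ge\theta\ell_j$, the assumptions give $(1+(J_j')^{-2})/(2h_j+1)\le2\theta$. By Lemma~\ref{psilem}, $W_j$ contributes at least $(1-C\theta)\E\psi(J_j')$.

For the loss off the $W_j$, reveal the change points. Suppose that the level $a$ occupies $n_a$ points in $g$. It now occupies at most $(1+2\theta)n_a$ points, of which at least $(1-2\theta)n_a$ lie off the $W_j$. The energy condition gives $\pi^2/\ell^2\le\theta n_a$. By the van Trees inequality, applied to each of these points and each coordinate, this level contributes at least $p(1-2\theta)/(1+3\theta)$.

The Bayes risk is therefore at least $(1-C\theta)$ times the prior mean of $\cR_1(f^*)$. The theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{global}]
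The upper bound is Theorem~\ref{main}(b) with $g=f^*$.

For the lower bound, first fix a partition into $r$ intervals. Give the levels independent priors as above, with disjoint supports at mutual distance at least $\Delta$. Letting $\ell\to\infty$ shows that $R^*\ge r$.

Next let $H=\max\{\Delta,\sqrt{2L}\}$, $q=\lfloor k/2\rfloor\ge k/3$ and $n=\lfloor N/q\rfloor\ge N/k$. Take $q$ disjoint intervals of length $n$. Independently in each, with probability $1/2$, put the value $H$ at one uniformly chosen point. The signal is zero elsewhere, and it belongs to $\mathcal F(k,r,\Delta)$.

For a point $i$ in one of the intervals, retain only the two events that this interval is zero and that its nonzero point is $i$. The other observations have the same law under both. Since $u^2+(u-H)^2\ge H^2/2$ for all $u$, the Bayes risk at $i$ is at least
\[
\frac{H^2}2\int\min\Big\{\frac{\varphi(y)}2,\frac{\varphi(y-H)}{2n}\Big\}dy\ge\frac{H^2}{4en}\,\bar\Phi\Big(\frac H2-\frac LH\Big).
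\]
Here we used $\varphi(y-H)\le e^L\varphi(y)\le en\varphi(y)$ for $y\le H/2+L/H$. Summing over the $qn$ points gives $R^*\ge c\Psi_k(\Delta)$.

For the threshold, the classes are nested, so we may assume $\Delta=(1\pm\eta)\Delta_*$. The function $y(H)=H/2-L/H$ has derivative at least $1/2$, and $y(\Delta_*)=\sqrt{2\ln(k/r)}$. Also $\Delta_*\ge\sqrt{2L}$ and $\Delta_*\to\infty$.

With the plus sign, $H=(1-\eta/4)\Delta\ge(1+\eta/2)\Delta_*$, and
\[
\Psi_k(H)\le kH^2e^{-y(H)^2/2}\le rH^2e^{-(H-\Delta_*)^2/8}=o(r).
\]
With the minus sign there are two cases. If $\Delta\le\sqrt{2L}$, then $\Psi_k(\Delta)/r=(k/r)L\ge L+\ln(k/r)=\ln(eN/r)$. Otherwise $0\le y(\Delta)\le y(\Delta_*)$, so that
\[
\Psi_k(\Delta)\ge ck\Delta^2e^{-y(\Delta_*)^2/2}/(1+\Delta)\ge cr\Delta.
\]
Both lower bounds on $\Psi_k(\Delta)/r$ tend to infinity.
\end{proof}

\end{document}
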